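# Symmetry and isotropy are the only obstructions to steering a planar, uniformly magnetized N-link swimmer, N ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar chain of $N\ge3$ equal, equally magnetized links, joined by equal springs and initially straight. The fluid is described by Resistive Force Theory, with arbitrary positive drag coefficients on each link. We prove that a periodic magnetic field can steer the swimmer along a line if and only if its drag is neither fore-aft symmetric nor isotropic. The field can have any period and be arbitrarily close to a constant one, provided both components may oscillate. For such a swimmer with a head and a uniform tail, the classical sinusoidal field suffices, except for at most $N-2$ values of its constant component. It works at small amplitude for all but at most $N-2$ frequencies, and at sufficiently high frequency for all but finitely many amplitudes. For three links and an explicit range of heads, there are no exceptions, the motion in these regimes is tail first, and the leading-order speed has a unique optimal frequency.

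## 1. Introduction

A microscopic robot can be powered from a distance by giving it a flexible magnetic tail. Since the experiment of Dreyfus et al. (2005), the usual actuation combines a constant field, which orients the device, with a transverse oscillation, which bends it. Bending does not always produce motion. Roper et al. (2006) pointed out that a uniform filament with free ends is held in place by its fore-aft symmetry. This raises the question of which asymmetries make swimming possible.

Chains of rigid links are a convenient setting for this question. Gutman and Or (2014) computed the small-amplitude displacement of a two-link swimmer. Larger amplitudes were explored, again for two links, by Harduf et al. (2018) and Paul et al. (2022). The $N$-link model was introduced and simulated in Alouges et al. (2015), and its steering is discussed through asymptotics and simulations in Zoppello et al. (2018). A related line of work concerns local controllability with two or three links: see Giraldi and Pomet (2017), Moreau (2019), Giraldi et al. (2024) and Palazzolo et al. (2025).

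The closest result is that of Alouges et al. (2017). They prove the symmetry obstruction for three identical links. They then give the first link different drag coefficients and apply the field $(1,\epsilon\sin\omega t)$. A symbolic computation for large $\omega$ shows that the $\epsilon^2$ term of the displacement is not identically zero as a function of the parameters. They also suggest that an optimal frequency exists.

The purpose of this paper is to replace that generic three-link statement by a necessary and sufficient condition, valid for all $N\ge3$ and all positive drag coefficients (Theorem 1). The field in that theorem has a weakly modulated longitudinal component. For swimmers with a head, and for tapered ones whose perpendicular drag is at least their parallel drag, we show that the modulation is unnecessary outside finitely many parameter values (Theorem 2). In both results the amplitude need not be small when the frequency is high. For three links and an explicit range of heads, we also determine the direction of motion and prove that the frequency maximizing the leading-order speed is unique (Theorem 3).

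We keep the physical assumptions of Alouges et al. (2017). The motion is planar and inertialess, and the drag is local (Gray and Hancock, 1955). Lengths, springs and magnetic moments are uniform, and the links do not interact magnetically. We also start from their description of the displacement by a skew-symmetric form. The new step is to identify the deformations that the field can excite, and to show that this form vanishes on them only for symmetric or isotropic swimmers.

Section 2 sets up the equations. Section 3 contains the results and their proofs, and Section 4 discusses their sharpness and limits.

## 2. Modeling

The swimmer has $N\ge3$ links of length $L$ and nodes $A_0,\dots,A_N$. Link $i$ joins $A_{i-1}$ to $A_i$. It has midpoint $\mathbf c_i$, direction $\mathbf e_i=(\cos\theta_i,\sin\theta_i)$, normal $\mathbf n_i=(-\sin\theta_i,\cos\theta_i)$ and magnetic moment $M\mathbf e_i$. Its parallel and perpendicular drag coefficients are $\xi_i>0$ and $\eta_i>0$. The springs have stiffness $K$, and the uniform field $\mathbf H(t)=(H_x,H_y)$ is bounded and measurable.

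We choose units in which $L=K=M=1$. The unit horizontal field of Alouges et al. (2017) then becomes $\rho=M/K$. Set
$$
w_i=\eta_i-\xi_i,\qquad \Xi=\sum_i\xi_i,\qquad \mathbf x=(x,y)=\frac1\Xi\sum_i\xi_i\mathbf c_i .
$$
Coefficients attached to the nonexistent links $0$ and $N+1$ are zero, and $\mathbf 1$ denotes a vector of ones.

### 2.1 Equations of motion

The energy and the dissipated power are
$$
E=\frac12\,\theta\cdot\Lambda\theta-\sum_i\mathbf H\cdot\mathbf e_i,\qquad
\mathcal P=\sum_i\Big(\xi_i(\dot{\mathbf c}_i\cdot\mathbf e_i)^2+\eta_i(\dot{\mathbf c}_i\cdot\mathbf n_i)^2+\frac{\eta_i}{12}\dot\theta_i^2\Big),
$$
where $\Lambda$ is the symmetric matrix with $\theta\cdot\Lambda\theta=\sum_{i<N}(\theta_{i+1}-\theta_i)^2$. In the coordinates $\mathbf q=(\mathbf x,\theta)$, the balance of forces and torques reads $\frac12\partial_{\dot{\mathbf q}}\mathcal P=-\partial_{\mathbf q}E$. The force balance is
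$$
\Xi\,\dot{\mathbf x}=-\sum_i w_i(\dot{\mathbf c}_i\cdot\mathbf n_i)\,\mathbf n_i. \tag{1}
$$
It says that $\dot{\mathbf x}$ minimizes $\mathcal P$ for given $\dot\theta$. Writing the minimum as $\dot\theta\cdot R(\theta)\dot\theta$, we obtain
$$
R(\theta)\dot\theta=-\Lambda\theta-H_x\sin\theta+H_y\cos\theta,\qquad \dot{\mathbf x}=G(\theta)\dot\theta, \tag{2}
$$
with sine and cosine taken componentwise. The matrices $R(\theta)$ and $G(\theta)$ are analytic in $\theta$, and $R(\theta)$ is symmetric and uniformly positive definite. The system is invariant under the reflection $(y,\theta,H_y)\mapsto(-y,-\theta,-H_y)$.

### 2.2 The nearly straight swimmer

We identify a nodal vector $v=(v_0,\dots,v_N)$ with its piecewise affine interpolant on $[0,N]$, and write $\mathbf d_0,\dots,\mathbf d_N$ for the canonical basis. Let $\eta(s)=\eta_i$ on $(i-1,i)$. Define $(Dv)_i=v_i-v_{i-1}$ and $u\cdot Wv=\int_0^N\eta\,uv\,ds$, so that
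$$
6(Wv)_j=\eta_j(v_{j-1}+2v_j)+\eta_{j+1}(2v_j+v_{j+1}). \tag{3}
$$
The vector $m=W\mathbf 1$ has positive entries. Let $Y\theta$ be the unique nodal vector $v$ with $Dv=\theta$ and $m\cdot v=0$.

At $\theta=0$, the force balance shows that the nodes move vertically with velocities $Y\dot\theta$. Hence
$$
R:=R(0)=Y^TWY,\qquad YR^{-1}=W^{-1}D^T. \tag{4}
$$
For the second identity, note that $v=W^{-1}D^T\phi$ satisfies $m\cdot v=0$, so $v=YDv$ and $RDv=Y^TD^T\phi=\phi$.

Introduce the skew-symmetric form
$$
\Omega(u,v)=\sum_{i=1}^Nw_i(u_iv_{i-1}-u_{i-1}v_i)=v\cdot Ju,\qquad (Ju)_j=w_{j+1}u_{j+1}-w_ju_{j-1}.
$$
With $v=Y\theta$, equation (1) gives
$$
2\Xi\dot x=\sum_i w_i(v_i-v_{i-1})(\dot v_i+\dot v_{i-1})+O(|\theta|^2|\dot\theta|).
$$
Along a small closed curve $\theta(t)$ the exact derivatives disappear, and
$$
\Delta x=\frac1{2\Xi}\oint\Omega(Y\theta,Y\dot\theta)\,dt+O\Big(\oint|\theta|^2|\dot\theta|\,dt\Big). \tag{5}
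$$

Finally, $\Lambda$ has the simple eigenvalues $\mu_n=2-2\cos q_n$, where $q_n=n\pi/N$ and $0\le n\le N-1$. Its eigenvectors are $\psi_0=\mathbf 1$ and, for $n\ge1$,
$$
\psi_n=D\sigma_n,\qquad \sigma_n(j)=\sin jq_n .
$$
Call a vector *palindromic* if reversing its entries leaves it unchanged. Reversal multiplies $\psi_n$ by $(-1)^n$. For $n\ge1$, the nodal vector $f_n=D^T\psi_n$ is given by
$$
f_n(0)=-\sin q_n,\qquad f_n(j)=\mu_n\sin jq_n\quad(0<j<N),\qquad f_n(N)=(-1)^n\sin q_n. \tag{6}
$$

## 3. Steering along one direction with oscillating magnetic fields

We say that a $T$-periodic field *steers* the swimmer if the following two conditions hold.

- The angle equation in (2) has a locally exponentially stable $T$-periodic solution, which attracts the solution with $\theta(0)=0$.
- Along this periodic solution, the displacement per period is $(\Delta x,0)$ with $\Delta x\ne0$.

The initially straight swimmer then satisfies $\mathbf x(t)=(t\Delta x/T,0)+O(1)$ for all $t\ge0$.

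A *waveform* is a pair $(a,b)$ of bounded measurable functions with $\inf a>0$, $a(\tau+\pi)=a(\tau)$ and $b(\tau+\pi)=-b(\tau)$. It defines the fields
$$
\mathbf H(t)=\big(a(\omega t),\ \epsilon\,b(\omega t)\big),\qquad \epsilon,\omega>0. \tag{7}
$$

The swimmer is *isotropic* if $\xi_i=\eta_i$ for all $i$. It is *symmetric* if
$$
\eta_i=\eta_{N+1-i}\ \text{ for all } i,\qquad \xi_i=\xi_{N+1-i}\ \text{ for } i<N/2 .
$$
For even $N$, this places no condition on the parallel drag of the two central links.

**Theorem 1.** *Let $N\ge3$. A symmetric or isotropic swimmer that starts straight remains in a fixed bounded region, whatever the field.*

*For any other swimmer, and any $\rho>\delta>0$ and $\omega_0>0$, there is a waveform consisting of trigonometric polynomials, with $|a-\rho|\le\delta$, such that (7) steers the swimmer*

1. *for $\omega=\omega_0$ and all sufficiently small $\epsilon$;*
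2. *for each $\epsilon$ outside a finite set and all sufficiently large $\omega$, depending on $\epsilon$.*

The proof occupies Sections 3.1–3.3.

### 3.1 Two obstructions

The first assertion follows from the next proposition. Its symmetry argument is that of Roper et al. (2006) and Alouges et al. (2017), completed by an observation on the central links.

**Proposition 1.** *For an isotropic swimmer, $\mathbf x$ is constant. For a symmetric swimmer that starts straight, the midpoint of the chain never moves.*

*Proof.* The first claim follows from (1).

For the second, put the origin at the initial midpoint, and suppose first that $(\xi_i)$ is palindromic. The map $A_j\mapsto-A_{N-j}$ exchanges $\theta_i$ and $\theta_{N+1-i}$. It preserves $E$, $\mathcal P$ and the initial configuration. By uniqueness, $A_j(t)=-A_{N-j}(t)$ for all $t$.

If $N$ is even, the two central links therefore rotate about the fixed node $A_{N/2}$ and have no tangential velocity. The same motion thus solves the equations for all values of $\xi_{N/2}$ and $\xi_{N/2+1}$. ∎

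### 3.2 Small or fast oscillating magnetic field

Fix a waveform. Let $\vartheta$ be the $2\pi/\omega$-periodic solution of the linearized equation
$$
R\dot\vartheta=-\big(\Lambda+a(\omega t)\big)\vartheta+b(\omega t)\mathbf 1. \tag{8}
$$
It exists and is unique, because the homogeneous equation strictly contracts the norm $|\vartheta|_R=(\vartheta\cdot R\vartheta)^{1/2}$. Set
$$
\chi(\omega)=\frac1{2\Xi}\int_0^{2\pi/\omega}\Omega(Y\vartheta,Y\dot\vartheta)\,dt .
$$

**Proposition 2.**

1. *If $\chi(\omega)\neq0$, then (7) steers the swimmer for all small $\epsilon$, and $\Delta x=\epsilon^2\chi(\omega)+O(\epsilon^4)$.*
2. *If $\chi\not\equiv0$, then for each $\epsilon$ outside a finite set, (7) steers the swimmer for all large $\omega$.*
3. *If $\omega^3\chi(\omega)\to\chi_\infty\ne0$ as $\omega\to\infty$, this finite set can be taken empty, and $\Delta x\sim\chi_\infty\epsilon^2\omega^{-3}$ for each fixed $\epsilon$.*

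*Proof.* With $\tau=\omega t$, $\nu=1/\omega$ and $\beta=\epsilon/\omega$, the angle equation becomes
$$
R(\theta)\theta'=-\nu\big(\Lambda\theta+a(\tau)\sin\theta\big)+\beta\,b(\tau)\cos\theta .
$$
This also makes sense for $\nu\le0$, and the flow is analytic in the initial value and in $(\beta,\nu)$. Let $S$ be the map $\theta(0)\mapsto-\theta(\pi)$. By reflection invariance, the period map is $\Pi=S\circ S$.

*The periodic solution.* For $\beta=0$ we have $S(0)=0$. The derivative $S'(0)$ is then a strict contraction if $\nu>0$, and equals $-I$ if $\nu=0$. By the implicit function theorem, $S$ has a unique small fixed point $\theta^*(\beta,\nu)$, analytic near the half-line $\{0\}\times[0,\infty)$ and zero on it.

The second half of the corresponding periodic motion is the mirror image of the first, so $\Delta y=0$. The displacement $\Delta x=F(\beta,\nu)$ is analytic. It is even in $\beta$, again by reflection. Linearization and (5) give, for $\nu>0$,
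$$
F(\beta,\nu)=\beta^2\nu^{-2}\chi(1/\nu)+O(\beta^4). \tag{9}
$$

*Attraction.* For fixed $\nu>0$ and small $\beta$, continuity shows that $\Pi$ is a strict contraction for $|\cdot|_R$ on a ball about $0$ independent of $\beta$.

Now consider $(\beta,\nu)$ near $(0,0)$. When $\nu=0$, the state $(\mathbf x,\theta)$ follows a single vector field for the total time $\beta\int_0^{2\pi}b=0$. Thus $\Pi$ is the identity and $F(\beta,0)=0$. Consequently $\Pi'=I+\nu Z(\theta,\beta,\nu)$, where $Z$ is analytic and
$$
Z(0,0,0)=-R^{-1}\int_0^{2\pi}(\Lambda+a(\tau))\,d\tau .
$$
This operator is negative definite for the scalar product defined by $R$. Hence $\|\Pi'\|_R\le1-c\nu$ on a fixed ball about $0$, for some $c>0$ and all small $\beta$ and $\nu>0$.

In both regimes $\theta^*\to0$. So $\Pi$ eventually contracts a ball centered at $\theta^*$ and containing $0$. Together with (9), this proves assertion 1.

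*Large frequencies.* The function $\partial_\beta^2F(0,\nu)$ is analytic on $[0,\infty)$. If $\chi\not\equiv0$, it follows from (9) that the Taylor series of $F$ at $(0,0)$ is nonzero. Let $F_k$ be its lowest nonzero homogeneous part. For fixed $\epsilon$,
$$
\Delta x=F(\epsilon\nu,\nu)=\nu^kF_k(\epsilon,1)+O(\nu^{k+1}).
$$
The polynomial $F_k(\cdot,1)$ has finitely many zeros, which proves assertion 2.

Finally, $F$ is even in $\beta$ and vanishes on both axes, so $F=\beta^2\nu\tilde F$ with $\tilde F$ analytic. By (9), $\tilde F(0,0)=\lim\omega^3\chi(\omega)$. This proves assertion 3. ∎

### 3.3 Absence of other obstructions

Let $V$ be the smallest subspace of $\mathbb R^N$ that contains $\mathbf 1$ and is invariant under $R$ and $\Lambda$. Since these matrices are symmetric, $V^\perp$ is invariant too. Since $\Lambda$ has simple eigenvalues, each $\psi_n$ belongs to $V$ or to $V^\perp$.

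**Lemma 1.** *The space $V$ contains all palindromic vectors. If $(\eta_i)$ is not palindromic, then either $V=\mathbb R^N$, or $N\ge6$ and $V^\perp=\mathbb R\psi_n$ for some $n\ge1$.*

*Proof. Step 1: the palindromic vectors.* Write $(W^{-1}\mathbf d_0)_j=(-1)^jp_j$. Then $p_0>0$, and (3) gives
$$
\eta_j(p_{j-1}-2p_j)=\eta_{j+1}(2p_j-p_{j+1}),\qquad 1\le j\le N.
$$
Downward induction from $j=N$ shows that the $p_j$ are nonzero, with $p_{j-1}/p_j\ge2$. They are therefore positive. Put $p_j=0$ for $j>N$.

We use Fejér's classical argument for sine sums with convex coefficients. Two summations by parts give, for $0<t<\pi$,
$$
\sum_{j\ge1}p_j\sin jt=\sum_{k\ge2}(p_{k-1}-2p_k+p_{k+1})\frac{k\sin t-\sin kt}{2-2\cos t}\ \ge0 .
$$
Let $n\ge2$ be even, $v=W^{-1}f_n$ and $t=\pi-q_n$. By (6),
$$
-v_0=\big(p_0-(-1)^Np_N\big)\sin t+\mu_n\sum_{j\ge1}p_j\sin jt>0 .
$$
Reversal changes $f_n$ into $-f_n$, so the same inequality for the reversed chain gives $v_N>0$. By (4),
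$$
\psi_n\cdot R^{-1}\mathbf 1=\mathbf 1\cdot Dv=v_N-v_0>0 .
$$
As $R^{-1}\mathbf 1\in V$, we conclude that $\psi_n\in V$. The $\psi_n$ with $n$ even span the palindromic vectors.

*Step 2: $\dim V^\perp\le1$.* Put $\hat\eta_i=\eta_i-\eta_{N+1-i}$, and let $k\le N/2$ be the first index with $\hat\eta_k\ne0$. Suppose that $V^\perp\neq\{0\}$. Take any eigenvector $\phi\in V^\perp$ of $R$, with eigenvalue $\lambda>0$, and set $v=Y\phi$. By (4),
$$
Wv=\lambda D^TDv. \tag{10}
$$
This is a three-term recurrence with nonzero off-diagonal coefficients $\lambda+\eta_j/6$. Thus $\lambda$ determines $v$ up to a factor, and $v$ has no two consecutive zeros.

By Step 1, reversal changes the sign of $\phi$. So $v$ is palindromic, and by (10) so is $Wv$. Comparing rows $j$ and $N-j$ of (3), we find
$$
\hat\eta_j(v_{j-1}+2v_j)+\hat\eta_{j+1}(2v_j+v_{j+1})=0 .
$$
The case $j=k-1$ allows us to normalize $(v_{k-1},v_k)=(-1,2)$. The case $j=k$ then reads
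$$
3\hat\eta_k+\hat\eta_{k+1}(4+v_{k+1})=0 .
$$
Hence $\hat\eta_{k+1}\ne0$, and $v_{k+1}$ does not depend on the chosen eigenvector. Row $k$ of (10) is
$$
3\eta_k+\eta_{k+1}(4+v_{k+1})=6\lambda(5-v_{k+1}).
$$
It excludes $v_{k+1}=5$ and therefore determines $\lambda$. Thus $V^\perp$ is a line, necessarily spanned by some $\psi_n$ with $n$ odd.

*Step 3: $N\ge6$.* If $k=1$, row $0$ of (10) reads $0=-3\lambda$, which is false. So $k\ge2$ and $N\ge4$. If $N=5$, then $k=2$ and $\hat\eta_3=0$, contrary to Step 2.

If $N=4$, then $v=(v_0,-1,2,-1,v_0)$. Rows $0$ and $1$ of (10) give
$$
\eta_1(2v_0-1)=6\lambda(v_0+1),\qquad \eta_1(v_0-2)=-6\lambda(v_0+4).
$$
These imply $(v_0+1)^2=3$, so the ratio of the second entry of $\phi$ to the first is $\pm\sqrt3$. For $\psi_1$ and $\psi_3$ this ratio is $1-\mu_n=-1\pm\sqrt2$, a contradiction. ∎

**Lemma 2.** *If $\Omega$ vanishes on $YV\times YV$, the swimmer is symmetric or isotropic.*

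*Proof.* Suppose first that $(\eta_i)$ is palindromic. By Lemma 1, $YV$ contains the vectors $\mathbf d_j-\mathbf d_{N-j}$. For $1\le i<N/2$,
$$
0=\Omega(\mathbf d_i-\mathbf d_{N-i},\ \mathbf d_{i-1}-\mathbf d_{N+1-i})=w_i-w_{N+1-i},
$$
so the swimmer is symmetric.

Otherwise we prove that all the $w_i$ vanish. By hypothesis, $Ju\perp YV$ for every $u\in YV$. Lemma 1 leaves two cases.

*Case $V=\mathbb R^N$.* Here $YV=m^\perp$. For $1\le j\le N-2$, take $u=\mathbf d_j/m_j-\mathbf d_{j-1}/m_{j-1}$. Then $Ju$ is a multiple of $m$ whose last entry is zero, so $Ju=0$. Its entries $j-1$ and $j+1$ give $w_j=w_{j+1}=0$. Reversing the chain gives $w_N=0$ as well.

*Case $V^\perp=\mathbb R\psi_n$ and $N\ge6$.* Here $YV=\{m,f_n\}^\perp$. By (6), $f_n$ has opposite signs at nodes $0,1$, and also at nodes $N-1,N$. The restrictions of $m$ and $f_n$ to either pair of nodes are therefore independent.

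For each $2\le j\le N-3$, we can thus find a vector $u=\mathbf d_j+u_0\mathbf d_0+u_1\mathbf d_1$ in $YV$. The vector $Ju$ lies in the span of $m$ and $f_n$ and vanishes at nodes $N-1,N$. Hence $Ju=0$. Entry $j+1$ gives $w_{j+1}=0$, so $w_3=\dots=w_{N-2}=0$. Entries $0,1,2$ now give
$$
w_1u_1=0,\qquad w_2u_2=w_1u_0,\qquad w_2u_1=0 .
$$
Suppose that $(w_1,w_2)\ne(0,0)$. Then $u_1=0$, and $u_0\ne0$ because $m\cdot u=0$. The choice $j=3$ yields $w_1=0$, and the choice $j=2$ then yields $w_2=0$, a contradiction. So $w_1=w_2=0$, and by reversal $w_{N-1}=w_N=0$. ∎

To connect $V$ with the available fields, let $\mathcal I=[\rho-\delta,\rho+\delta]$ and consider
$$
\dot\vartheta=\mathbf A_{\alpha(t)}\vartheta+h(t)R^{-1}\mathbf 1,\qquad \mathbf A_\alpha=-R^{-1}(\Lambda+\alpha),\qquad\alpha(t)\in\mathcal I. \tag{11}
$$
The next lemma is an instance of a known property of switched linear systems (Sun et al., 2002; Xie and Wang, 2002). We include a short proof.

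**Lemma 3.** *Given $t_*>0$, there is a step function $\alpha$ with values in $\mathcal I$, defined on an interval of length less than $t_*$, for which any two points of $V$ can be joined by a solution of (11) with a step control $h$.*

*Proof.* For a given $\alpha$, the states reachable from $0$ at the final time form a subspace $\mathcal E\subset V$. It contains $R^{-1}\mathbf 1$, as one sees by concentrating $h$ near the final time. Choose $\alpha$, of duration less than $t_*$, so that $\dim\mathcal E$ is maximal.

Append values $\alpha_1,\dots,\alpha_k\in\mathcal I$ for short times $t_1,\dots,t_k>0$, and let $\Phi=e^{t_k\mathbf A_{\alpha_k}}\cdots e^{t_1\mathbf A_{\alpha_1}}$. The new reachable space contains $\Phi\mathcal E$, so it equals $\Phi\mathcal E$ by maximality. Therefore $\Phi^{-1}R^{-1}\mathbf 1\in\mathcal E$. Differentiating once in each $t_i$ and letting these times tend to $0$ gives
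$$
\mathbf A_{\alpha_1}\cdots\mathbf A_{\alpha_k}R^{-1}\mathbf 1\in\mathcal E .
$$
The span of these vectors, for $k\ge0$, is invariant under all the $\mathbf A_\alpha$. Taking differences, it is invariant under $R^{-1}$, hence under $R$ and $\Lambda$, and it contains $\mathbf 1$. So $\mathcal E=V$. Since the homogeneous flow preserves $V$, the lemma follows by linearity. ∎

*Proof of Theorem 1.* Let the swimmer be neither symmetric nor isotropic, and put $T=2\pi/\omega_0$. By Proposition 2, it suffices to find a waveform of the stated kind with $\chi(\omega_0)\ne0$.

Suppose that $\chi(\omega_0)=0$ for all step waveforms with $a$ valued in $\mathcal I$. Consider a solution of (11), with step functions $\alpha$ and $h$, that goes from $0$ to $0$ in time at most $T/2$. Let it rest until $T/2$, and extend it by $\vartheta(t+T/2)=-\vartheta(t)$. The result is the periodic solution of (8) for such a waveform. Both half-periods contribute equally to $\chi$, so $\int\Omega(Y\vartheta,Y\dot\vartheta)\,dt=0$ along every such loop.

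Apply Lemma 3 with $t_*=T/6$. Choose a control bringing $\phi\in V$ to $0$ that depends linearly on $\phi$. The integral of $\Omega(Y\vartheta,Y\dot\vartheta)$ along this return path is then $P(\phi,\phi)$, for some symmetric bilinear form $P$ on $V$.

Now build a loop in three stages. Go from $0$ to $\phi$. Follow $\phi(t)=e^{t\mathbf A_\alpha}\phi$ for a time $t\le T/6$, with $\alpha\in\mathcal I$ constant and $h=0$. Then return to $0$. The first stage does not depend on $t$, so
$$
\int_0^t\Omega\big(Y\phi(t'),Y\dot\phi(t')\big)\,dt'+P\big(\phi(t),\phi(t)\big)
$$
is constant in $t$. Set $Q(\phi,\phi')=\Omega(Y\phi,Y\phi')+2P(\phi,\phi')$. Differentiating at $t=0$ gives
$$
Q(\phi,\mathbf A_\alpha\phi)=0\qquad\text{for all }\phi\in V,\ \alpha\in\mathcal I .
$$
This expression is affine in $\alpha$. The bilinear form $X(\phi,\phi')=Q(\phi,R^{-1}\phi')$ therefore satisfies
$$
X(\phi,\phi)=0,\qquad X(\phi,\Lambda\phi)=0\qquad(\phi\in V).
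$$
The first identity says that $X$ is skew-symmetric. The second, applied to $\psi_n+\psi_l$ with $\psi_n,\psi_l\in V$, gives $(\mu_l-\mu_n)X(\psi_n,\psi_l)=0$. The $\mu_n$ are distinct, so $X=0$ and $Q=0$. Taking the skew-symmetric part of $Q$, we see that $\Omega$ vanishes on $YV\times YV$. This contradicts Lemma 2.

Hence some step waveform has $\chi(\omega_0)\ne0$. Its Fejér means keep the half-period symmetries and the bound $|a-\rho|\le\delta$, and they converge in $L^2$. The corresponding periodic solutions of (8) converge in $H^1$. A Fejér mean of high order therefore still has $\chi(\omega_0)\ne0$. ∎

**Remark 3.1.** Any direction can be selected by first turning the field, as simulated in Alouges et al. (2015). Under the constant field $\rho(\cos\varphi,\sin\varphi)$, the state $\varphi\mathbf 1$ attracts a ball whose radius is independent of $\varphi$. Finitely many small turns thus bring the angles arbitrarily close to any straight state, and hence into the basin of the correspondingly rotated periodic solution.

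### 3.4 Sinusoidal magnetic field

We now take
$$
\mathbf H(t)=(\rho,\ \epsilon\sin\omega t),\qquad\rho>0. \tag{12}
$$
The swimmer *has a head* if $(\xi_i,\eta_i)=(\xi,\eta)$ for all $i\ge2$. It is *tapered* if $(\eta_i)$ is monotone and not constant, and $\xi_i\le\eta_i$ for all $i$.

**Theorem 2.** *Let $N\ge3$. Assume that the swimmer has a head or is tapered, and is neither symmetric nor isotropic. For every $\rho>0$, with at most $N-2$ exceptions, the field (12) steers the swimmer*

1. *for each $\omega>0$, with at most $N-2$ exceptions, and all sufficiently small $\epsilon$;*
2. *for each $\epsilon>0$, with finitely many exceptions, and all sufficiently large $\omega$.*

*Proof.* The periodic solution of (8) is $\operatorname{Im}(ze^{i\omega t})$, where $z=(\Lambda+\rho+i\omega R)^{-1}\mathbf 1$. Hence
$$
\chi(\omega)=\frac\pi\Xi\,\Omega(Y\operatorname{Im}z,\ Y\operatorname{Re}z). \tag{13}
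$$
The matrix $R^{-1}(\Lambda+\rho)$ is diagonalizable with positive eigenvalues $\lambda_1,\dots,\lambda_N$. So $z=\sum_k\zeta_k/(\lambda_k+i\omega)$ for real vectors $\zeta_k$, and
$$
\chi(\omega)=\frac{\pi\omega}{\Xi}\sum_{k<l}\frac{(\lambda_k-\lambda_l)\,\Omega(Y\zeta_k,Y\zeta_l)}{(\omega^2+\lambda_k^2)(\omega^2+\lambda_l^2)} .
$$
Over the common denominator, the sum has a numerator of degree at most $N-2$ in $\omega^2$. Thus $\chi$ vanishes identically or has at most $N-2$ positive zeros. By Proposition 2, it remains to show that $\chi\equiv0$ for at most $N-2$ values of $\rho$.

Denote by a bar the mean on $[0,N]$ with weight $\eta(s)$. Then $\ell:=Y\mathbf 1$ is the function $s-\bar s$, and $Y\psi_n=\sigma_n-\bar\sigma_n$. Expanding (13) at $\omega=0$ gives
$$
\chi'(0)=\frac{\pi}{\Xi\rho^2}\sum_{n=1}^{N-1}\frac{c_ng_n}{|\psi_n|^2(\rho+\mu_n)},\qquad
c_n=\Omega(\ell,\sigma_n-\bar\sigma_n),\quad g_n=\sigma_n\cdot W\ell .
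$$
If some product $c_ng_n$ is nonzero, this function of $\rho$ has at most $N-2$ zeros, and we are done.

*Step 1: $g_1\ne0$ when $(\eta_i)$ is monotone and not constant.* Regard $s$ as a random variable with density proportional to $\eta(s)$, and put $t=|s-N/2|$. Up to a positive factor, $g_1$ is the covariance of $s$ and $\sigma_1(s)$. The latter is a nonconstant, nonincreasing function of $t$. Moreover,
$$
\mathbb E[\,s-N/2\mid t\,]=t\,\frac{\eta(N/2+t)-\eta(N/2-t)}{\eta(N/2+t)+\eta(N/2-t)}
$$
is monotone and nonconstant in $t$. By Chebyshev's integral inequality, the covariance is nonzero.

*Step 2: tapered swimmers.* The function $v=\sigma_1-\bar\sigma_1$ is concave, is not affine, and has mean zero. Jensen's inequality gives $v(\bar s)>0$. The number $\ell_iv_{i-1}-\ell_{i-1}v_i$ is the value at $\bar s$ of the affine function extending $v|_{[i-1,i]}$. By concavity it is at least $v(\bar s)$. The $w_i$ are nonnegative and not all zero, so $c_1>0$ and $c_1g_1\neq0$.

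*Step 3: swimmers with a head.* Rescale time so that the tail has $\eta=1$. Put $r=\eta_1$, $w=1-\xi$ and
$$
\kappa=\frac{w_1+(N-1)w}{r+N-1}.
$$
Since $\Omega(\ell,\mathbf 1)=\sum_i w_i$, we have $c_n=\sigma_n\cdot\gamma$ with $\gamma=J\ell-\kappa m$. The relevant entries are
$$
\gamma_1=w(2-\bar s)+w_1\bar s-\tfrac12\kappa(r+1),\qquad \gamma_2=\dots=\gamma_{N-1}=2w-\kappa .
$$
The entries of $f_n$ sum to zero, so (6) evaluates $\sum_j\sin jq_n$ and yields
$$
\frac{c_n}{\sin q_n}=\gamma_1-\gamma_2+\gamma_2\,\frac{1-(-1)^n}{\mu_n}. \tag{14}
$$

If $r=1$, then $w_1\ne w$, because the swimmer is not symmetric. In this case
$$
c_2=\frac N2(w_1-w)\sin q_2\ne0,\qquad g_2=\sum_{j=1}^{N-1}\Big(j-\frac N2\Big)\sin\frac{2\pi j}N<0 .
$$

Let now $r\ne1$ and $N\ge4$. Step 1 gives $g_1\ne0$. We claim that $g_n\neq0$ for some $n\ge2$. Otherwise $W\ell$ would be proportional to $\sigma_1$ on the interior nodes. But $(W\ell)_j=j-\bar s$ for $j=N-2,N-1$, and $\frac12<\bar s<\frac{N+1}2$. So between these two nodes $W\ell$ increases to a positive value, whereas $\sigma_1$ is positive and decreases. This proves the claim.

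Suppose that $c_1=c_n=0$ for this $n$. Since $\mu_n>\mu_1$, equation (14) forces $\gamma_1=\gamma_2=0$. From $\gamma_2=0$ we get $w_1=(2r+N-1)w$, and then
$$
\gamma_1=w\big(1-r+(2r+N-2)\bar s\big).
$$
The bracket exceeds $N/2$. Hence $w=w_1=0$, and the swimmer is isotropic, contrary to the hypothesis.

The remaining case, $N=3$, is settled by Proposition 3 below. ∎

**Remark 3.2.** Step 2 uses monotonicity only through $g_1\ne0$. The conclusion of Theorem 2 therefore holds for every non-isotropic swimmer with $\xi_i\le\eta_i$ whose vector $(\eta_i)$ lies outside the hypersurface $g_1=0$.

### 3.5 The Purcell swimmer

Let $N=3$ and let the swimmer have a head, with $\eta=1$, $\eta_1=r$ and $w=1-\xi$ as above. This is the swimmer of Alouges et al. (2017). Put $\mathcal D(\omega)=\det(\Lambda+\rho+i\omega R)$.

**Proposition 3.** *For the field (12),*
$$
\chi(\omega)=\frac{\pi\omega\,\big(36(\rho+1)(\rho+3)\,C_0+C_1\,\omega^2\big)}{864\,(r+2)^2\,\Xi\,|\mathcal D(\omega)|^2}, \tag{15}
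$$
*where $C_j=(1-\xi)(r-1)B_j+(\xi_1-r\xi)B_j'$ and*
$$
\begin{aligned}
B_0&=6r(r+2)\rho+16r^2+94r+16, & B_0'&=(32+26r-4r^2)\rho+72-9r-9r^2,\\
B_1&=6r^2(r+2)\rho+r(13r^2+37r+4), & B_1'&=(8r^2+38r+8)\rho+29r^2+113r+20 .
\end{aligned}
$$
*If the swimmer is neither symmetric nor isotropic, then $\chi\equiv0$ for at most one value of $\rho$.*

*Proof.* From (4),
$$
R=\frac1{12(r+2)}\begin{pmatrix}r(r+8)&9r&3r\\9r&16r+5&6r+3\\3r&6r+3&4r+5\end{pmatrix}.
$$
Cramer's rule gives
$$
\begin{aligned}
\mathcal D\,z={}&(\rho+1)(\rho+3)\mathbf 1+\frac{i\omega}{12(r+2)}\begin{pmatrix}(8r+10)\rho+7r+23\\(r^2-3r+2)\rho+2r^2+3r+7\\(r^2+15r+2)\rho+3r^2+28r-1\end{pmatrix}\\
&-\frac{\omega^2}{72(r+2)}\begin{pmatrix}8r+4\\-r(r+5)\\r(5r+7)\end{pmatrix}.
\end{aligned}
$$
With a star denoting complex conjugation, (13) reads
$$
\chi=\frac{\pi}{2(r+2)\Xi}\operatorname{Im}\Big(w_1z_1^*(3z_2+z_3)+wr\,z_1^*(z_2+z_3)+2w(r+1)z_2^*z_3\Big).
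$$
Substituting $z$ and $w_1=rw-(\xi_1-r\xi)$ gives (15).

Both $C_0$ and $C_1$ are affine in $\rho$. If they vanish together at two values of $\rho$, they also vanish at $\rho=0$. At that value,
$$
B_0B_1'-B_1B_0'=117r^5+914r^4+3967r^3+8778r^2+3400r+320>0 .
$$
Hence $(1-\xi)(r-1)=0$ and $\xi_1=r\xi$, so the swimmer is isotropic or symmetric. ∎

The signs in (15) can be determined when the head has at least the perpendicular drag of the tail and is no more anisotropic than the tail.

**Theorem 3.** *Consider a three-link swimmer with a head such that*
$$
\xi<\eta\le\eta_1,\qquad \frac\xi\eta\le\frac{\xi_1}{\eta_1}\le1,\qquad(\xi_1,\eta_1)\ne(\xi,\eta).
$$
*Then Theorem 2 holds with no exceptional value of $\rho$, $\omega$ or $\epsilon$. In both of its regimes $\Delta x>0$, so the swimmer moves tail first. The leading coefficient $\omega\chi(\omega)/2\pi$ of the mean speed has exactly one critical point on $(0,\infty)$, which is its maximum.*

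*Proof.* With $\eta=1$, we have $r\ge1$, $\xi<1$ and $\xi_1\in[r\xi,r]$. Each $C_j$ is affine in $\xi_1$. At $\xi_1=r\xi$ it is nonnegative, and it is positive unless $r=1$. At $\xi_1=r$ it equals $(1-\xi)\big((r-1)B_j+rB_j'\big)$. This is clearly positive for $j=1$. For $j=0$ we have
$$
(r-1)B_0+rB_0'=(2r^3+32r^2+20r)\rho+7r^3+69r^2-6r-16>0 .
$$
So $C_0,C_1>0$ under the hypotheses. Since $|\mathcal D|^2=(\det R)^2\prod_k(\omega^2+\lambda_k^2)$, formula (15) shows that $\chi>0$ everywhere and that $\omega^3\chi$ has a positive limit. Proposition 2 gives the first two assertions.

With $u=\omega^2$, the function $\omega\chi$ is a positive multiple of $U(u)=u(u+c)/q(u)$. Here $c>0$ and $q$ is a cubic with positive coefficients. The function $U$ is positive and tends to $0$ at both ends of $(0,\infty)$, so it attains a maximum.

For any $U_0>0$, the cubic $U_0q(u)-u(u+c)$ is positive at $0$ and therefore has a negative root. So $U=U_0$ has at most two positive solutions, counted with multiplicity. A second critical point at the maximal level would give four solutions. A critical point at a lower level would give a double solution, and another on the opposite side of the maximum. Both are impossible. ∎

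## 4. Discussion

The exceptional values of $\rho$ and $\omega$ in Theorem 2 cannot be removed at order $\epsilon^2$. Take
$$
N=3,\qquad (\xi,\eta)=(\tfrac12,1),\qquad(\xi_1,\eta_1)=(\tfrac{13}{22},2),
$$
so that $C_j=\frac12B_j-\frac9{22}B_j'$.

- For $\rho=199/6$ one finds $B_0/B_0'=B_1/B_1'=9/11$. Hence $\chi$ vanishes at every frequency.
- For $\rho=1$ one finds $(B_0,B_0',B_1,B_1')=(316,86,356,478)$, so $C_0>0>C_1$. The leading-order motion reverses at exactly one frequency.

Both bounds $N-2$ on the vanishing of $\chi$ are thus attained for three links. The example also shows that the hypothesis $\eta_1\ne\eta$, $\xi_1\ne\xi$ of Alouges et al. (2017) does not by itself make the $\epsilon^2$ term nonzero, even for anisotropic links. By Theorem 1, an arbitrarily weak modulation of $H_x$ about $199/6$, together with a suitable transverse waveform, restores a displacement of order $\epsilon^2$.

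Several questions remain open. The waveform in Theorem 1 is not explicit, and we do not know whether a purely sinusoidal field suffices for every swimmer covered by that theorem. Large amplitudes are treated only at high frequency. We prove local stability and attraction of the straight initial state, but not global attraction. For a two-link model, Paul et al. (2022) found numerically that several stable periodic motions can coexist. Finally, steering is a weaker property than controllability, which we do not address.

## 5. Conclusion

For planar chains of $N\ge3$ links with uniform lengths, springs and magnetization, we have determined exactly which drag coefficients allow steering from the straight state: those that are neither symmetric nor isotropic. Among these swimmers, those with a head and the tapered ones can be driven by the classical sinusoidal field, at small amplitude or at high frequency, with the finitely many exceptions of Theorem 2. For the Purcell swimmers of Theorem 3, the motion in these regimes is tail first and the leading-order speed has a unique optimal frequency.

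## References

Alouges, F., DeSimone, A., Giraldi, L., and Zoppello, M. (2015). Can magnetic multilayers propel artificial microswimmers mimicking sperm cells? *Soft Robotics*, 2(3), 117–128.

Alouges, F., DeSimone, A., Giraldi, L., and Zoppello, M. (2017). Purcell magneto-elastic swimmer controlled by an external magnetic field. *IFAC-PapersOnLine*, 50(1). arXiv:1611.02020.

Dreyfus, R., Baudry, J., Roper, M.L., Fermigier, M., Stone, H.A., and Bibette, J. (2005). Microscopic artificial swimmers. *Nature*, 437, 862–865.

Giraldi, L., Lissy, P., Moreau, C., and Pomet, J.-B. (2024). Necessary conditions for local controllability of a particular class of systems with two scalar controls. *ESAIM: COCV*, 30, 4.

Giraldi, L. and Pomet, J.-B. (2017). Local controllability of the two-link magneto-elastic micro-swimmer. *IEEE Trans. Automat. Control*, 62. arXiv:1506.05918.

Gray, J. and Hancock, G.J. (1955). The propulsion of sea-urchin spermatozoa. *J. Exp. Biol.*, 32, 802–814.

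Gutman, E. and Or, Y. (2014). Simple model of a planar undulating magnetic microswimmer. *Phys. Rev. E*, 90, 013012.

Harduf, Y., Jin, D., Or, Y., and Zhang, L. (2018). Nonlinear parametric excitation effect induces stability transitions in swimming direction of flexible superparamagnetic microswimmers. *Soft Robotics*, 5, 389.

Moreau, C. (2019). Local controllability of a magnetized Purcell's swimmer. *IEEE Control Systems Letters*, 3(3), 637–642.

Palazzolo, L., Binois, M., and Giraldi, L. (2025). Non-locally controllable but trackable magnetic head flagellated swimmer. arXiv:2511.02535.

Paul, J., Or, Y., and Gendelman, O.V. (2022). Nonlinear dynamics and bifurcations of a planar undulating magnetic microswimmer. arXiv:2209.15299.

Roper, M., Dreyfus, R., Baudry, J., Fermigier, M., Bibette, J., and Stone, H.A. (2006). On the dynamics of magnetically driven elastic filaments. *J. Fluid Mech.*, 554, 167–190.

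Sun, Z., Ge, S.S., and Lee, T.H. (2002). Controllability and reachability criteria for switched linear systems. *Automatica*, 38, 775–786.

Xie, G. and Wang, L. (2002). Necessary and sufficient conditions for controllability of switched linear systems. *Proc. American Control Conference*.

Zoppello, M., DeSimone, A., Alouges, F., and Giraldi, L. (2018). Modeling and steering magneto-elastic micro-swimmers inspired by the motility of sperm cells. *Atti Accad. Peloritana dei Pericolanti*, 96(S3), A12.
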